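# FPT-Aware Formulations for Backtracking Solvers with Arbitrary Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** General-purpose solvers show fixed-parameter tractable (FPT) behaviour on suitable formulations of the workflow satisfiability problem (WSP). The known explanation assumes that the solver branches on the right variables. We show that a formulation can make this assumption unnecessary, and we determine for which problems it can.

For every fixed $\varepsilon>0$, we give a randomised polynomial-time translation of any problem with polynomial-time checkable $w$-bit witnesses into SAT. With high probability, *every* backtracking search with unit propagation on the resulting formula has $O^*(2^{(1+\varepsilon)w})$ nodes, whichever variables it branches on. The same bound holds for the conflicts of a clause-learning solver with any variable selection, provided that its decisions have a fixed polarity and that it either keeps its learned clauses or does not restart. For WSP with $k$ steps, $\ell$ constraints of branching factor at most $m$ and all others of branching factor 1, the bound is $O^*((m^\ell B_k)^{1+\varepsilon})$. Here $B_k$ is the Bell number, and the authorisation families must be computable in polynomial time.

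We also prove a converse. A parametrised NP search problem with parameter $\kappa$ has a randomised polynomial-time formulation whose backtracking trees all have $O^*(2^{\mathrm{poly}(\kappa)})$ nodes if and only if some randomised polynomial-time algorithm solves it with probability $1/O^*(2^{\mathrm{poly}(\kappa)})$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, some problems solvable in time $O^*(2^\kappa)$ have no such formulation.

## 1 Introduction

An organisation that automates a business process has to decide who may carry out each of its steps. The Workflow Satisfiability Problem (WSP) asks whether $k$ steps can be assigned to $n$ users in agreement with given authorisations and constraints. The problem is W[1]-hard with parameter $k$ [2], but it is fixed-parameter tractable (FPT) if the constraints are user-independent (UI) [3].

Karapetyan and Gutin [1] extended this result by means of the *branching factor* of a constraint. If $\ell$ constraints have branching factor at most $m$ and the others have branching factor 1, it suffices to solve $m^\ell B_k$ matching problems, where $B_k$ is the $k$th Bell number.

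Practitioners would rather write a formulation for a general-purpose solver than implement such an algorithm. Experiments in [1], [4] show that solvers scale like FPT algorithms on the pattern-based formulation PBPB. This led the authors of [1] to suggest looking for *FPT-aware formulations* of other problems. However, their explanation of the experiments requires the solver to make suitable branching choices, and PBPB does not enforce those choices.

**Example:** Suppose that steps $s_1,s_2,s_3$ need three different users, but only $u_1$ and $u_2$ are authorised for them. The other $k-3$ steps are unconstrained and authorised for the other $n-2$ users. Branching once on whether $u_1$ performs $s_1$ proves that the instance is unsatisfiable. A backtracking solver that starts with the other steps meets no contradiction by unit propagation, and enumerates $(n-2)^{k-3}$ assignments.

We ask which problems have a polynomial-size formulation on which *every* branching order is efficient.

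### 1.1 Guarantees for general-purpose solvers

Known guarantees concern particular ways of branching. The standard encoding of a circuit with $w$ inputs has a *backdoor* [5] of $w$ variables, but the solver has to branch on them. Clause learning simulates resolution if its decisions are chosen ideally [6]. With random decisions and frequent restarts, it simulates bounded-width resolution [7].

Common heuristics can be exponentially worse than ideal ones [8], and upper bounds for them are scarce. A polynomial bound for one deterministic, fixed-polarity configuration on the ordering principle formulas was obtained only recently [9].

The difficulty disappears if we may tell the solver where to branch, for example by declaring all other variables continuous in a mixed-integer program. We consider solvers that receive only the clauses.

There is also a trivial but weak answer for any NP problem solvable in time $O^*(f(\kappa))$. If the instance is larger than $f(\kappa)$, solve it during the translation. Otherwise any polynomial-size formulation has $f(\kappa)^{O(1)}$ variables. The resulting bound is exponential in $f(\kappa)$, whereas we aim for $f(\kappa)^{1+\varepsilon}$.

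### 1.2 This work

We construct formulations in which any variable, once set to true, reveals a few symbols of an erasure code for the witness. Unit propagation decodes the witness as soon as enough symbols are known, wherever they came from. The main contributions are as follows.

- We give a randomised polynomial-time encoding of any circuit with $w$ inputs such that, with high probability, every backtracking tree has $O^*(2^{(1+\varepsilon)w})$ nodes (Theorem 1 and Proposition 1).
- We obtain the same bound for clause learning with any variable selection and any asserting learning scheme. This requires decisions of a fixed polarity, and either no clause deletion or no restarts (Proposition 2).
- We derive formulations for WSP with polynomial-time computable authorisation families (Corollary 1). We also derive them for every search problem that a polynomial-time algorithm solves with a known success probability (Theorem 2).
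- We prove a converse for backtracking. It characterises the problems with such formulations, up to a polynomial in the exponent (Theorems 3 and 4).

The class of problems that we arrive at was studied by Paturi and Pudlák [10] and by Drucker, Nederlof and Santhanam [11] as a model of bespoke branching algorithms. Our code follows the expander-based codes of [12], [13]. Our clauses are the support encoding [15] of a dual constraint network [14]. The converse uses compression by majority vote, as in Moran and Yehudayoff [16]. It is close in spirit to the result of Daskalakis and Golowich [17] that a yes/no consistency test suffices for learning. To the best of our knowledge, these tools have not previously been used to control all branching orders at once.

## 2 Solvers and formulations

We write $\log$ for the binary logarithm and $[L]$ for $\{1,\dots,L\}$. The notation $O^*$ hides factors polynomial in the input size. Their degree may depend on the fixed constant $\varepsilon$.

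Let $F$ be a formula in conjunctive normal form with $N$ variables. We treat partial assignments as sets of literals. A set $\rho$ of literals is *closed* for $F$ if it contains no complementary pair, and every clause either contains a literal of $\rho$ or has at least two unassigned literals. A closed set that assigns all variables is a *model*.

A set of literals is *consistent* if it is contained in a closed set. Unit propagation tests consistency in polynomial time. On a consistent set it returns the least closed superset, called the *closure*.

### 2.1 Backtracking

A *search tree* of $F$ is a rooted binary tree in which each internal node branches on a variable $z$. The two outgoing edges carry the *decisions* $z$ and $\neg z$, called *positive* and *negative*. We require that the decisions on the path to an internal node are consistent and that their closure leaves its variable unassigned.

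There is no other restriction. The solver may select variables by any rule, visit nodes in any order and prune by any additional reasoning. Let $\tau(F)$ be the **maximum** number of nodes in a search tree of $F$.

### 2.2 Clause learning

A clause-learning solver keeps a database consisting of all clauses of $F$ and some learned clauses. It also keeps a *trail* of literals, divided into levels $0,1,2,\dots$. It extends the trail by unit propagation until either the trail is closed for the database or a clause is falsified.

If the trail is closed and assigns all variables, the solver returns it. If it is closed but incomplete, the solver opens a new level with a decision on any unassigned variable.

A clause falsified at level 0 ends the run. A clause falsified at a higher level is a *conflict*. The solver then learns an *asserting* clause, that is, a consequence of $F$ which is falsified by the trail and has exactly one literal from the current level. The *backjump level* is the greatest level of its other literals, or 0 if there are none. The solver removes all levels above the backjump level and appends the one unassigned literal of the new clause.

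A *restart* removes all levels above 0. The solver may also delete learned clauses.

### 2.3 Robust formulations

In an *NP search problem*, solutions have polynomial size and can be checked in polynomial time. We assume that every instance $I$ has size $|I|\ge2$. A parameter $\kappa$ is given with $I$ and satisfies $1\le\kappa\le|I|$.

A *formulation* is a randomised polynomial-time algorithm that maps $I$ to a formula $F$, together with a circuit that converts every model of $F$ into a solution of $I$. It is *$T$-robust* if, for every $I$, both of the following hold with probability at least $3/4$:

- $\tau(F)\le T(I)$;
- $F$ is satisfiable if $I$ has a solution.

The randomness is used only to build $F$. The branching rule may be chosen afterwards, with full knowledge of $F$.

## 3 Forcing formulas

We say that $F$ is *$D$-forcing* if every closed set with at least $D$ positive literals is a model. In other words, after any $D$ variables are set to true, unit propagation finds either a contradiction or a model.

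Throughout this section, $F$ is $D$-forcing with $D\ge1$, and
$$Z=(N+1)^D .$$
There are at most $(N+1)^{D-1}N\le Z$ pairs $(P,z)$ in which $P$ is a set of fewer than $D$ variables and $z$ is a variable.

**Proposition 1.** $\tau(F)\le 2Z+1$.

*Proof.* Consider an internal node of a search tree. Let $z$ be its variable and let $P$ be the set of positive decisions leading to it. The closure at this node is not a model, so $|P|<D$.

Start at the root and take the positive edge exactly when the branching variable belongs to $P$. This path passes through our node, and no other node on it branches on $z$. Thus $(P,z)$ determines the node. Hence there are at most $Z$ internal nodes and at most $Z+1$ leaves. ∎

Call a conflict *positive* if all decisions on the trail at that moment are positive.

**Proposition 2.** Consider any run of a clause-learning solver on $F$.

(a) If no learned clause is deleted, the run has at most $Z$ positive conflicts.

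(b) If all decisions are positive, every part of the run without a restart has at most $Z$ conflicts, whichever learned clauses are deleted.

*Proof.* When a decision is made, the trail is closed for $F$ and is not a model. It therefore holds fewer than $D$ positive decisions. In particular, the backjump level of a positive conflict is less than $D$.

(a) Label a positive conflict by $(P,z)$, where $P$ is the set of decisions that survive the backjump and $z$ is the variable of the appended literal. We show that no label occurs twice.

After the first conflict with label $(P,z)$, unit propagation from $P$ in the database assigns $z$. Since no clause is deleted, every set that contains $P$ and is closed for a later database also assigns $z$.

Suppose that a second conflict has the same label. Let $\beta$ be its backjump level and let $\rho$ be the part of the trail on levels $0,\dots,\beta$. When the current decision of level $\beta+1$ was made, $\rho$ was the whole trail and was closed for the database. Every clause learned between that decision and this conflict had backjump level greater than $\beta$, so it has two literals unassigned by $\rho$. Hence $\rho$ is still closed when the conflict occurs.

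As $P\subseteq\rho$, the set $\rho$ assigns $z$. This is impossible, because $z$ was assigned at the level of the conflict.

(b) After each backjump and the appending of its literal, record the vector $(a_0,\dots,a_{D-1})$, where $a_i$ is the number of literals on level $i$. Suppose that the next conflict has backjump level $\beta$. In the next record, none of $a_0,\dots,a_{\beta-1}$ has decreased and $a_\beta$ has increased. Thus the records increase lexicographically. All their entries lie in $\{0,\dots,N\}$, so there are at most $Z$ records. ∎

**Remark 1.** For a solver whose fixed polarity is false, negate all variables. If restart intervals grow geometrically, part (b) bounds the whole run by $O(Z)$ conflicts.

Part (a) also covers phase saving with resets. The first conflict after a restart that resets all saved values to true is positive, provided that no other restart intervenes. If this happens at least once every $R$ conflicts and no clause is deleted, the run has $O(RZ)$ conflicts.

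## 4 Encoding a circuit as a forcing formula

Our circuits have gates of fan-in at most two. The *size* $g\ge2$ of a circuit counts both its inputs and its gates. Section 4.1 prepares the erasure code and Section 4.2 uses it to build the formula.

### 4.1 The erasure code

We use the constant-degree lossless expanders of Capalbo, Reingold, Vadhan and Wigderson [18] in the following form. For every $\eta>0$ there are constants $d$, $L_0$ and $\delta_0>0$ such that, for $L\ge L_0$, one can construct in polynomial time a bipartite graph with the following properties:

- its left side is $[L]$, and all left degrees equal $d$;
- it has at most $\eta L/2$ right vertices;
- every non-empty $E\subseteq[L]$ with $|E|\le\delta_0L$ has more than $d|E|/2$ neighbours.

**Lemma 1.** For every $\eta\in(0,1/2]$ there are constants $r$ and $\delta\in(0,1)$ with the following property. Given $L$, one can construct in time polynomial in $L$ a family $\mathcal H$ of at most $\eta L$ subsets of $[L]$, each of size at most $r$. Every non-empty $E\subseteq[L]$ with $|E|\le\delta L$ meets some member of $\mathcal H$ in exactly one element.

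*Proof.* Choose a positive $\delta<\min\{\delta_0,1/L_0\}$. For $L<L_0$ the empty family suffices.

Otherwise take the graph above and put $r=\lceil 2d/\eta\rceil$. Split the neighbourhood of each right vertex into as few parts of size at most $r$ as possible, and let $\mathcal H$ consist of these parts. There are at most $\eta L/2+dL/r\le\eta L$ of them.

A set $E$ as in the statement sends $d|E|$ edges to more than $d|E|/2$ vertices. One of these vertices receives exactly one edge, and one of its parts meets $E$ exactly once. ∎

**Lemma 2.** For all $\eta,\delta\in(0,1)$ there are a positive integer $h$, a power of two $q\ge 2h$ and a constant $\gamma>0$ such that the following holds whenever $(1+\eta)hL\le t\le4hL$.

Draw $t$ points independently and uniformly from $[L]\times\mathbb F_q$. Call $j\in[L]$ *poor* if fewer than $h$ distinct points with first coordinate $j$ are drawn. Then the probability that more than $\delta L$ indices are poor is at most $e^{-\gamma t}$.

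*Proof.* Fix $j$. The number of draws with first coordinate $j$ has mean at least $(1+\eta)h$ and variance at most $4h$. By Chebyshev's inequality, it is less than $h$ with probability at most $4/(\eta^2h)$.

The probability that two draws give the same point with first coordinate $j$ is at most
$$\binom t2\frac1{L^2q}\le\frac{8h^2}{q}.$$
Choose $h\ge16/(\eta^2\delta)$ and then $q\ge32h^2/\delta$. The expected number of poor indices is now at most $\delta L/2$.

Changing one draw changes this number by at most 1. By the bounded differences inequality [19], it exceeds $\delta L$ with probability at most $\exp(-2(\delta L/2)^2/t)$. Since $L\ge t/(4h)$, we may take $\gamma=\delta^2/(32h^2)$. ∎

### 4.2 The formula

**Theorem 1.** For every fixed $\varepsilon>0$ there is a randomised polynomial-time algorithm that, given a circuit $\Phi$ with $w$ inputs and size $g$, produces a formula $F$ with $N$ variables and an integer $D$ such that
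$$(N+1)^D\le2^{(1+\varepsilon)w}g^{O(1)}$$
and the following hold.

(a) For every outcome of the random choices, an input accepted by $\Phi$ can be read from each model of $F$, and every accepted input arises in this way.

(b) With probability at least $1-1/(4g)$, the formula $F$ is $D$-forcing.

*Proof.*

**Parameters.** Choose $\eta\in(0,1/2]$ with $(1+\eta)^2/(1-\eta)\le1+\varepsilon$. Take $r,\delta$ from Lemma 1 and then $h,q,\gamma$ from Lemma 2. Put $a=h\log q$. For a constant $c_1$ to be fixed below, let
$$b=\lceil c_1\log g\rceil,\qquad L=b+\left\lceil\frac{w}{(1-\eta)a}\right\rceil,\qquad D=\left\lceil\frac{(1+\eta)hL}{b}\right\rceil .$$
As $b\le L$, we have
$$(1+\eta)hL\le Db\le(1+\eta)hL+b\le4hL. \tag{1}$$
Let $\mathcal H$ be the family given by Lemma 1.

**The base system.** Let $V$ be the set of polynomials over $\mathbb F_q$ of degree less than $h$. It is a vector space of dimension $a$ over $\mathbb F_2$, so we also regard its elements as strings of $a$ bits. We introduce three kinds of *base variables*:

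- a *packet* $y_j\in V$ for each $j\in[L]$;
- an *evaluation* $e_{j,\alpha}\in\mathbb F_q$ for each $(j,\alpha)\in[L]\times\mathbb F_q$;
- a Boolean *wire* for each input and each gate of $\Phi$.

Consider the equations $\sum_{j\in H}y_j=0$ for $H\in\mathcal H$. Gaussian elimination over $\mathbb F_2$ gives at least $(1-\eta)L$ free packets, any values of which extend to a solution of these equations. The free packets contain at least $(1-\eta)La\ge w$ bits. Allocate a different one of these bits to each input of $\Phi$.

The base variables are subject to the following *rules*.

1. For each $j$, a single rule requires $e_{j,\alpha}=y_j(\alpha)$ for all $\alpha\in\mathbb F_q$.
2. For each $H\in\mathcal H$, a rule requires $\sum_{j\in H}y_j=0$.
3. For each input, a rule requires its wire to equal the allocated bit.
4. For each gate, a rule requires its wire to equal the value computed from its incoming wires.
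5. A final rule requires the output wire to equal 1.

The values of the input wires in solutions of this system are exactly the inputs accepted by $\Phi$. The number of rules is $M=L+|\mathcal H|+g+1$. Since $L\le b+2g$, we have
$$g+2\le M\le 2b+5g+1\le8bg .$$
The variables of any one rule have at most $c_0$ joint assignments, where $c_0$ depends only on $\varepsilon$.

Observe that $\log(8bg)/b$ tends to 0 as $c_1$ grows, uniformly in $g\ge2$. We can therefore fix $c_1$, depending only on $\varepsilon$, so that
$$\gamma b\ge3\ln M\qquad\text{and}\qquad 2c_0M\le q^{\eta b}. \tag{2}$$

**Tags and clauses.** For each rule, draw $b$ evaluations uniformly at random, with all draws independent. Call them the *tags* of the rule. The *scope* of a rule consists of its own variables and its tags. A *row* of the rule is an assignment to its scope that satisfies the rule, so tags which are not among its own variables may take any values. Two rows are *compatible* if they agree on all common base variables.

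The formula $F$ has a variable $z_{R,\theta}$ for each rule $R$ and each row $\theta$ of $R$, and no other variables. Its clauses are
$$\bigvee_{\theta}z_{R,\theta}\qquad\text{for each rule }R, \tag{3}$$
$$\neg z_{R,\theta}\lor\neg z_{R,\theta'}\qquad\text{for distinct rows }\theta,\theta'\text{ of }R, \tag{4}$$
$$\neg z_{R,\theta}\lor\bigvee_{\theta'\text{ compatible with }\theta}z_{R',\theta'}\qquad\text{for each row }\theta\text{ of }R\text{ and each }R'\ne R. \tag{5}$$
A model selects one row of each rule so that the selected rows are pairwise compatible. Thus models correspond to solutions of the base system, which proves (a).

**Size.** We have $N\le c_0Mq^b$. By (2),
$$N+1\le q^{(1+\eta)b}=g^{O(1)},$$
so $F$ can be built in polynomial time. By (1) and the definition of $L$,
$$D\log(N+1)\le(1+\eta)Db\log q\le(1+\eta)^2aL+O(b)\le(1+\varepsilon)w+O(\log g).$$
This is the required bound on $(N+1)^D$.

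**The good event.** Any $D$ distinct rules have $Db$ independent tags. By (1), Lemma 2 applies to these tags. By a union bound and (2), the probability that the tags of some $D$ distinct rules leave more than $\delta L$ poor indices is at most
$$M^De^{-\gamma Db}\le M^{-2D}\le\frac1{4g}.$$
Assume from now on that this does not happen.

**Propagation.** Let $\rho$ be a closed set. Call a row $\theta$ of $R$ *live* if $\neg z_{R,\theta}\notin\rho$. By (3), every rule has a live row. By (5), every live row is compatible with some live row of each other rule.

Call a base variable *fixed* if, for some rule having it in its scope, all live rows give it the same value. By the previous paragraph, it then has that value in all live rows of every rule having it in its scope. We obtain the following principle:

$(*)$ If a rule determines a base variable uniquely from the values of some fixed variables in its scope, then that variable is also fixed.

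Suppose that $\rho$ has at least $D$ positive literals. By (4), they belong to distinct rules, and each of these rules has only one live row. All tags of these rules are therefore fixed.

By the good event, for all but at most $\delta L$ indices $j$, at least $h$ of the evaluations $e_{j,\alpha}$ are fixed. A polynomial of degree less than $h$ is determined by its values at $h$ points. Hence $(*)$, applied to the rules of type 1, shows that $y_j$ is fixed for each such $j$.

Let $E$ be the set of indices of packets that are not fixed, so $|E|\le\delta L$. If $E$ were non-empty, some $H\in\mathcal H$ would meet it in exactly one index. By $(*)$, the rule for $H$ would fix that packet, a contradiction. Thus all packets are fixed.

The rules of types 1 and 3 now fix all evaluations and input wires. The rules of type 4, taken in topological order, fix the remaining wires. Consequently every rule has exactly one live row, and by (3) the variable of that row is true in $\rho$. So $\rho$ assigns every variable of $F$, which proves (b). ∎

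**Remark 2.** The good event depends on $\Phi$ only through $w$ and $g$. One good choice of tags therefore serves all circuits with these values.

## 5 Formulations of WSP and other problems

### 5.1 WSP

A WSP instance $W$ consists of a set $S$ of $k$ steps, a set $U$ of users, an authorisation function $A:S\to2^U$ and a set of constraints. A *plan* $\pi:S\to U$ is *authorised by $A$* if $\pi(s)\in A(s)$ for all $s$. It is *valid* if it also satisfies every constraint. Its *pattern* is the partition of $S$ into blocks of steps that share a user.

Following [1], an *authorisation family* of a constraint $c$ lists authorisation functions $A^{(c)}_{p,1},A^{(c)}_{p,2},\dots$ for each pattern $p$. A plan with pattern $p$ must satisfy $c$ exactly when one of these functions authorises it. The *branching factor* of $c$ is the least possible bound on the lengths of the lists.

We say that the families are *polynomial-time computable* if a fixed algorithm computes $A^{(c)}_{p,i}$ from $W,c,p,i$ in time polynomial in $|W|$. For a UI constraint there is one function per pattern, which authorises either everybody or nobody. In that case the assumption only says that the constraint can be checked in polynomial time.

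**Corollary 1.** Fix $\varepsilon>0$. Consider WSP instances with polynomial-time computable authorisation families, in which $\ell$ specified constraints have at most $m$ functions per pattern and the others have one.

In randomised polynomial time one can construct a formula that is satisfiable if and only if the instance has a valid plan. With probability at least $7/8$, every search tree of this formula has
$$O^*\big((m^\ell B_k)^{1+\varepsilon}\big)$$
nodes, and both parts of Proposition 2 hold with this bound in place of $Z$.

*Proof.* A pattern is built by placing each step in turn into an existing block or a new one. The number of ways to finish depends only on the number of remaining steps and the number of existing blocks. By tabulating these numbers, we can compute the $i$th pattern from $i$ in polynomial time. Thus $w=\lceil\log(m^\ell B_k)\rceil$ bits specify a pattern $p$ and one authorisation function for each constraint. Strings that specify no such choice are rejected.

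As in [1], [4], join a block of $p$ to a user if $A$ and all the chosen functions authorise that user for every step of the block. A valid plan exists if and only if, for some choice, this graph has a matching covering all blocks. The test takes polynomial time, so we can construct a polynomial-size circuit with $w$ inputs that performs it. Apply Theorem 1 and Propositions 1 and 2. ∎

### 5.2 Other problems

The next theorem uses the hashing argument of [10] to replace the random bits of an algorithm by a short witness.

**Theorem 2.** Fix $\varepsilon>0$. Suppose that a randomised polynomial-time algorithm finds a solution of each solvable instance $I$ of an NP search problem with probability at least $2^{-v(I)}$. Here $v$ is a non-negative integer function that is polynomially bounded and polynomial-time computable. Then the problem has an $O^*(2^{(1+\varepsilon)v})$-robust formulation.

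*Proof.* Let the algorithm use $t$ random bits and put $w=v(I)+3$. Choose a uniformly random affine map $f:\mathbb F_2^w\to\mathbb F_2^t$. Let $\Phi$ accept $x$ if the algorithm, run with random string $f(x)$, outputs a solution. Apply Theorem 1 to $\Phi$. Every model of the resulting formula yields a solution of $I$.

The strings $f(x)$ are uniform and pairwise independent. If $I$ is solvable, the number of accepted inputs has mean at least 8 and variance at most its mean. By Chebyshev's inequality, it is zero with probability at most $1/8$. The forcing property also fails with probability at most $1/8$. Proposition 1 completes the proof. ∎

For example, the algorithm of [20] gives an $O^*(4^{(1+\varepsilon)\kappa})$-robust formulation for finding a feedback vertex set of size at most $\kappa$.

## 6 Which problems have robust formulations?

We now show that if all search trees of a formula are small, then its models have short descriptions that can be decoded in polynomial time.

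Fix a formula $F$ with $\tau(F)\le T$. For a set $\rho$ of literals, let $\chi(\rho)=1$ if $\rho$ is consistent, and $\chi(\rho)=0$ otherwise.

**Lemma 3.** For every set $X$ of variables, at most $T$ assignments to $X$ are consistent.

*Proof.* Build a search tree by branching on a variable of $X$ whenever the decisions are consistent and their closure leaves such a variable unassigned. Given a consistent assignment $\alpha$ to $X$, follow its values to a leaf.

The closure at this leaf exists and is contained in the closure of $\alpha$. It assigns all of $X$, since we did not branch further, so its restriction to $X$ is $\alpha$. Different assignments therefore reach different leaves. ∎

Let $\sigma$ be a model of $F$, and write $\sigma_x$ for the literal of the variable $x$ that belongs to $\sigma$. Define the *vote* of $\rho$ on $x$ by
$$\operatorname{vote}(\rho,x)=\chi(\rho\cup\{\sigma_x\})-\chi(\rho\cup\{\neg\sigma_x\}).$$
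We do not require $\rho$ to agree with $\sigma$. Put $\lambda=4\ln(T+3)$.

**Lemma 4.** For every probability distribution $\mu$ on the variables, there is a set $\rho$ of at most $3\lambda$ literals such that
$$\Delta(\rho):=\mathbb E_{x\sim\mu}\operatorname{vote}(\rho,x)>1/2 .$$

*Proof.* For $\xi\in[0,1/2]$, generate a random literal by drawing $x$ from $\mu$ and taking $\neg\sigma_x$ with probability $\xi$, and $\sigma_x$ otherwise. Let $\rho_j$ be the set formed by $j$ independent such literals, and let $\varphi_j(\xi)=\mathbb E\chi(\rho_j)$. Let $J$ be an independent Poisson variable with mean $\lambda$, and put
$$\varphi(\xi)=\mathbb E\chi(\rho_J)=\sum_{j\ge0}e^{-\lambda}\frac{\lambda^j}{j!}\varphi_j(\xi).$$

Subsets of $\sigma$ are consistent, so $\varphi(0)=1$. For $\xi=1/2$, condition on the $j$ drawn variables. All $2^j$ sign vectors are equally likely. A consistent one gives equal signs to repeated variables, so at most $T$ are consistent by Lemma 3. Hence
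$$\varphi(1/2)\le T\,\mathbb E2^{-J}=Te^{-\lambda/2}. \tag{6}$$

The distribution of each literal is affine in $\xi$. The product rule and symmetry give $\varphi_j'(\xi)=-j\,\mathbb E\Delta(\rho_{j-1})$ for $j\ge1$. Since $|\varphi_j'|\le j$, we may differentiate the series term by term, obtaining
$$\varphi'(\xi)=-\lambda\,\mathbb E\Delta(\rho_J). \tag{7}$$

Suppose that the lemma is false. We always have $\Delta(\rho)\le1$, and $\Delta(\rho)=0$ if $\rho$ is inconsistent. Markov's inequality for $2^J$ gives
$$\Pr[J>3\lambda]\le e^{\lambda}8^{-\lambda}\le e^{-\lambda}.$$
It follows that $\mathbb E\Delta(\rho_J)\le\varphi(\xi)/2+e^{-\lambda}$.

By (7), the positive function $\psi=\varphi+2e^{-\lambda}$ satisfies $\psi'\ge-\lambda\psi/2$. Integrating from 0 to $1/2$ and using (6), we get
$$e^{-\lambda/4}\le\psi(1/2)\le(T+2)e^{-\lambda/2}.$$
This contradicts $e^{\lambda/4}=T+3$. ∎

**Theorem 3.** Let $F$ have $N\ge2$ variables and let $\tau(F)\le T$. Put $t=\lceil8\ln(2N)\rceil$. For every model $\sigma$ of $F$ there are sets $\rho^1,\dots,\rho^t$, each of at most $12\ln(T+3)$ literals, such that for every variable $x$,
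$$x\in\sigma\quad\Longleftrightarrow\quad\sum_{i=1}^t\chi(\rho^i\cup\{x\})>\sum_{i=1}^t\chi(\rho^i\cup\{\neg x\}).$$
In particular, $\sigma$ can be computed in polynomial time from $F$ and a string of $O(\log(T+1)\log^2N)$ bits.

*Proof.* Consider the finite zero-sum game in which one player chooses a set $\rho$ of at most $3\lambda$ literals, the other chooses a variable $x$, and the first receives $\operatorname{vote}(\rho,x)$. By Lemma 4 and the minimax theorem, there is a distribution on sets $\rho$ whose expected vote on every variable is at least $1/2$.

Draw $t$ sets independently from this distribution. Votes lie in $[-1,1]$. By Hoeffding's inequality, the sum of the votes on a given variable is non-positive with probability at most $e^{-t/8}\le1/(2N)$. Thus some choice of the sets makes all $N$ sums positive, which gives the stated equivalence.

Each literal takes $O(\log N)$ bits, and each value of $\chi$ is computed by unit propagation. ∎

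We can now characterise the problems with robust formulations.

**Theorem 4.** For a parametrised NP search problem, the following are equivalent.

(a) For some constant $c$, the problem has a $2^{\kappa^c}|I|^c$-robust formulation.

(b) For some constant $c$, a randomised polynomial-time algorithm finds a solution of every solvable instance with probability at least $2^{-\kappa^c}|I|^{-c}$.

*Proof.* We may take $c$ to be a positive integer. Theorem 2 shows that (b) implies (a).

Assume (a), let $I$ be solvable, and put $T=2^{\kappa^c}|I|^c$. Construct $F$. With probability at least $3/4$, it is satisfiable and $\tau(F)\le T$. A formula with fewer than two variables is solved directly, so assume $N\ge2$.

If $2^{\kappa^c}\le|I|$, then $T\le|I|^{c+1}$. Run a backtracking search for at most $T$ nodes. This takes polynomial time and finds a model with probability at least $3/4$.

Otherwise $\log|I|<\kappa^c$, so both $\log T$ and $\log N$ are $O(\kappa^c)$. The description in Theorem 3, padded to a fixed length, has $O(\kappa^{3c})$ bits. Guess it uniformly and decode it. This finds a model with probability $2^{-O(\kappa^{3c})}$.

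In either case the model yields a solution of $I$. Hence (b) holds with a larger constant. ∎

Consider the problem of finding an independent set of a given size in a graph supplied with a path decomposition of width $\kappa$. Dynamic programming solves it in time $O^*(2^\kappa)$. Drucker, Nederlof and Santhanam [11] proved that it has no algorithm as in Theorem 4(b) unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. This gives the following.

**Corollary 2.** Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, Independent Set parametrised by the width of a given path decomposition has no $2^{\kappa^c}|I|^c$-robust formulation for any constant $c$.

## 7 Conclusions

A polynomial-size formulation can guarantee that a backtracking solver nearly matches the enumeration of short witnesses, whatever branching rule it uses. This applies to the pattern algorithm for WSP when the authorisation families are polynomial-time computable. Up to a polynomial in the exponent, randomised formulations with this guarantee exist exactly for the problems that a polynomial-time algorithm solves with the corresponding probability.

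The results have three limitations.

1. The polynomial in Theorem 1 has a large degree, and we do not propose the encoding as a practical replacement for PBPB.
2. The construction is randomised, and we do not know a deterministic polynomial-time version.
3. Our solvers branch on single Boolean variables and retain the original clauses. The bounds for clause learning also need the conditions of Proposition 2 or Remark 1, so they do not cover phase saving without resets.

It remains open whether a comparable encoding exists for clause learning with unrestricted polarities. The converse in Section 6 concerns backtracking only, and a characterisation for clause learning is also open.

## References

[1] D. Karapetyan and G. Gutin, "Solving the workflow satisfiability problem using general purpose solvers," arXiv:2105.03273, 2021.

[2] Q. Wang and N. Li, "Satisfiability and resiliency in workflow authorization systems," *ACM Trans. Inf. Syst. Secur.*, vol. 13, no. 4, 2010.

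[3] D. Cohen, J. Crampton, A. Gagarin, G. Gutin, and M. Jones, "Iterative plan construction for the workflow satisfiability problem," *J. Artif. Intell. Res.*, vol. 51, 2014.

[4] D. Karapetyan, A. J. Parkes, G. Gutin, and A. Gagarin, "Pattern-based approach to the workflow satisfiability problem with user-independent constraints," *J. Artif. Intell. Res.*, vol. 66, 2019.

[5] R. Williams, C. P. Gomes, and B. Selman, "Backdoors to typical case complexity," in *Proc. IJCAI*, 2003.

[6] K. Pipatsrisawat and A. Darwiche, "On the power of clause-learning SAT solvers as resolution engines," *Artif. Intell.*, vol. 175, 2011.

[7] A. Atserias, J. K. Fichte, and M. Thurley, "Clause-learning algorithms with many restarts and bounded-width resolution," *J. Artif. Intell. Res.*, vol. 40, 2011.

[8] M. Vinyals, "Hard examples for common variable decision heuristics," in *Proc. AAAI*, 2020.

[9] S. Samar, M. Vinyals, and V. Ganesh, "An exponential separation between deterministic CDCL and DPLL solvers," in *Proc. SAT*, 2026; arXiv:2603.16156.

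[10] R. Paturi and P. Pudlák, "On the complexity of circuit satisfiability," in *Proc. STOC*, 2010.

[11] A. Drucker, J. Nederlof, and R. Santhanam, "Exponential time paradigms through the polynomial time lens," in *Proc. ESA*, 2016.

[12] N. Alon and M. Luby, "A linear time erasure-resilient code with nearly optimal recovery," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[13] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, no. 6, 1996.

[14] R. Dechter and J. Pearl, "Tree clustering for constraint networks," *Artif. Intell.*, vol. 38, 1989.

[15] I. P. Gent, "Arc consistency in SAT," in *Proc. ECAI*, 2002.

[16] S. Moran and A. Yehudayoff, "Sample compression schemes for VC classes," *J. ACM*, vol. 63, no. 3, 2016.

[17] C. Daskalakis and N. Golowich, "Is efficient PAC learning possible with an oracle that responds 'yes' or 'no'?" in *Proc. COLT*, 2024.

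[18] M. Capalbo, O. Reingold, S. Vadhan, and A. Wigderson, "Randomness conductors and constant-degree lossless expanders," in *Proc. STOC*, 2002.

[19] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.

[20] A. Becker, R. Bar-Yehuda, and D. Geiger, "Randomized algorithms for the loop cutset problem," *J. Artif. Intell. Res.*, vol. 12, 2000.
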